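\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Log-Sobolev Inequalities in the Log Barrier Metric by Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Riemannian and mirror Langevin algorithms often assume a log-Sobolev inequality (LSI) in the metric of a barrier. This assumption fails even for the uniform distribution on an interval, and Gatmiry and Vempala asked whether it can be restored by modulating the target. We show that it can, and we determine the optimal constant. Let $\phi$ be the logarithmic barrier of a polytope with $m$ constraints, and let $f-\beta\phi$ be convex for some $0\le\beta\le1$. Then $e^{-f}$, conditioned on a suitable convex set of probability at least $1-\eps$, satisfies LSI in the barrier metric with constant $\Omega\big((\beta+1/m)/\log(m/\eps)\big)$. Thus the Brascamp--Lieb inequality has an entropic version on polytopes, at the cost of one necessary logarithm. For semiconvex potentials we also convert a Euclidean LSI into an LSI in the barrier metric. The main tools are (1) a sharp higher-order Brascamp--Lieb inequality for Hessian metrics of sums of exponentials, and (2) a variational principle that absorbs the error term of an LSI into the measure. The modulation has to depend on the target, and the logarithmic bound fails for the standard barrier of the ball.
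\end{abstract}

\section{Introduction}

A diffusion that samples from a constrained distribution can be kept inside its domain by a change of geometry. Given a metric $g$ on the domain and a target $\pi\propto e^{-f}$, Riemannian Langevin Diffusion is the process
\[
dX_t=\big(D\cdot g^{-1}(X_t)-g^{-1}(X_t)Df(X_t)\big)\,dt+\sqrt{2g^{-1}(X_t)}\,dB_t,
\]
where $D$ is the Euclidean derivative. If $\pi$ satisfies a log-Sobolev inequality (LSI, see Section~\ref{sec:iso}) with constant $\alpha$ with respect to $g$, the relative entropy decays as $e^{-2\alpha t}$. The analyses of the discretized process by Gatmiry and Vempala~\cite{GV22} and by Jiang~\cite{Jiang21} start from this hypothesis.

The basic example is a bounded open polytope with its logarithmic barrier:
\[
P=\{x\in\R^n: s_i(x):=a_i^Tx-b_i>0,\ 1\le i\le m\},\qquad \phi=-\sum_i\log s_i,\qquad g=D^2\phi .
\]
Here the hypothesis is a real restriction. LSI forces each $\log s_i$ to have Gaussian tails, while under the uniform distribution, or a Gibbs distribution $e^{-\beta\phi}$, the logarithm of the slack of a facet has an exponential tail. Gatmiry and Vempala therefore asked whether a modulation of the target can convert LSI in one metric into LSI in another. They suggested multiplying by a fixed density that decays rapidly near the boundary, and treated one such density on the unit interval. We study the following quantitative form of their question.
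\begin{center}
{\em How good an LSI does a distribution satisfy in the barrier metric,\\ if we may alter an $\eps$ fraction of its mass?}
\end{center}

For the Poincar\'e inequality no alteration is needed. If $f-\beta\phi$ is convex, the Brascamp--Lieb inequality~\cite{BL76} gives spectral gap $\beta$, which is the basis of the dimension-free convergence of mirror Langevin diffusions in $\chi^2$~\cite{CLLMRS20}. Lee and Vempala~\cite{LV18} proved the corresponding isoperimetric inequality for $e^{-\beta\phi}$. For an arbitrary logconcave density on $P$ the gap is $\Omega(1/m)$, by~\cite{LV07}. However, Brascamp--Lieb has no entropic counterpart in general~\cite{BL00}. One can discard the points with an unusual slack and compare $g$ with a constant metric on the rest, but this loses a polynomial in $m/\eps$.

More is known in the Euclidean metric. An isotropic logconcave density with support of diameter $\Delta$ has LSI constant $\Omega(1/\Delta)$~\cite{LV17}. The recent paper~\cite[Section 10]{Harge} obtains an LSI on a convex set of large measure for sums of independent isotropic logconcave vectors, by way of the LSI for subgaussian logconcave measures~\cite{OAI26}. These arguments use convexity along the geodesics of the metric, which a logconcave density need not have in the barrier metric. This leaves two questions:
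\begin{enumerate}
\item Do the spectral gap bounds $\beta$ and $1/m$ become LSI constants after a small modulation?
\item Without logconcavity, does a Euclidean LSI yield an LSI in the barrier metric?
\end{enumerate}
The answer to both is yes, with logarithmic dependence on the accuracy.

\begin{definition}[Modulation]
An $\eps$-modulation of $\pi$ is a probability measure $\nu\ll\pi$ with $d_{TV}(\nu,\pi)\le\eps$.
\end{definition}

Throughout, $0<\eps\le1/2$, the function $f$ is finite on its domain, and $c,C$ denote positive universal constants. In our main theorem the modulation is the indicator of a convex set, so it preserves logconcavity.

\begin{theorem}[Entropic Brascamp--Lieb inequality]\label{thm:main}
Let $\pi\propto e^{-f}$ be a distribution on $P$ such that $f-\beta\phi$ is convex, where $0\le\beta\le1$. There is a convex set $K\subseteq P$ with $\pi(K)\ge1-\eps$ such that $\pi$ conditioned on $K$ satisfies LSI with respect to the log barrier metric with constant
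\[
\alpha\ \ge\ c\,\frac{\beta+1/m}{\log(m/\eps)} .
\]
\end{theorem}

The bound is affine-invariant and involves no smoothness or conditioning parameter. For $\beta=0$ it gives $\Omega(1/(m\log(m/\eps)))$ for every logconcave density. For $\beta=1$ it gives $\Omega(1/\log(m/\eps))$ in every dimension.

\paragraph{From Euclidean LSI to the barrier metric.}
The next theorem drops logconcavity. With $\beta=0$, its convexity hypothesis holds for every $L$-gradient Lipschitz $f$.

\begin{theorem}[Conversion]\label{thm:convert}
Let $\pi\propto e^{-f}$ be a distribution on $P$ that satisfies the Euclidean LSI with constant $\alpha_0$. Suppose that $f-\beta\phi+\frac L2|x|^2$ is convex, where $0\le\beta\le1$ and $L\ge0$, and put $\kappa=1+2L/\alpha_0$. Then $\pi$ has an $\eps$-modulation $\nu$, with relative entropy $H_\pi(\nu)\le\eps^2$, that satisfies LSI with respect to the log barrier metric with constant
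\[
\alpha\ \ge\ c\,\frac{\beta+1/m}{\kappa\log(\kappa m/\eps)} .
\]
\end{theorem}

\paragraph{Sums of exponentials.}
Both theorems come from an exact phenomenon in a related class of Hessian metrics.

\begin{definition}[Exponential metric]
Let $k_j(x)=\exp(c_j+y_j^Tx)$ for $1\le j\le N$, where the vectors $y_j$ span $\R^n$, and let $\psi=\sum_jk_j$. We call $G=D^2\psi=\sum_jk_jy_jy_j^T$ an exponential metric with $N$ terms. For $z\in\N^N$, the function $k^z=\prod_jk_j^{z_j}$ is a monomial of degree $|z|=\sum_jz_j$.
\end{definition}

\begin{theorem}[Higher-order Brascamp--Lieb inequality]\label{thm:higher}
Let $G=D^2\psi$ be an exponential metric with $N$ terms. Let $\mu\propto e^{-f}$ be a distribution on a bounded open convex set, with $f-\beta\psi$ convex for some $\beta>0$. If $u$ is orthogonal in $L^2(\mu)$ to all monomials of degree less than $d$, then
\[
\int Du^TG^{-1}Du\,d\mu\ \ge\ \beta d\int u^2\,d\mu .
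\]
Consequently, the eigenvalues of this Dirichlet form, in increasing order, are at least the numbers $\beta|z|$, $z\in\N^N$, in increasing order.
\end{theorem}

The case $d=1$ is the Brascamp--Lieb inequality. The eigenvalue bounds are all sharp. Indeed, for $k_j=e^{x_j}$ and $f=\beta\psi-\sum_jx_j$ on $\R^n$, the generator is a sum of Laguerre operators in the variables $k_j$, with eigenvalues $\beta|z|$. Taking instead $k_j=\delta^{-2}e^{\delta x_j}$ with $\delta\to0$ recovers E.~Milman's eigenvalue comparison for strongly logconcave measures~\cite{Mil18}, which he derived from Caffarelli's contraction theorem.

\begin{corollary}\label{cor:exp}
In the setting of Theorem~\ref{thm:higher}, there is a distribution $\nu$ with $H_\mu(\nu)\le\eps$ that satisfies LSI with respect to $G$ with constant $\beta/\log(8N/\eps)$.
\end{corollary}

\paragraph{Lower bounds.}
The last theorem shows that the rate in Theorem~\ref{thm:main} is optimal, that a fixed modulating density cannot achieve it, and that self-concordance alone does not imply it.

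\begin{theorem}\label{thm:lower}
Let $\eps$ be smaller than a universal constant.
\begin{enumerate}
\item[(a)] For all integers $n,w\ge1$ there is a polytope in $\R^n$ with $m=n(w+1)$ constraints such that, for $\beta=1/w$, every $\eps$-modulation of $\pi\propto e^{-\beta\phi}$ has LSI constant at most $C\beta/\log(n/\eps)$ in the barrier metric.
\item[(b)] For $n=1$ this polytope is $(0,1)$. Let $q$ be the density of any $\eps$-modulation of the uniform distribution on it. There is a logconcave density $\pi$ such that $\nu\propto q\pi$ has LSI constant at most $C\eps/m$ in the barrier metric.
\item[(c)] Let $\phi=-\log(1-|x|^2)$ on the unit ball of $\R^n$, with $n$ large. Every $\eps$-modulation of $\pi\propto e^{-\phi}$ has LSI constant at most $C\max\{1/n,\sqrt\eps\}$ with respect to $D^2\phi$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main} whenever $\eps\le1/m$ or $w\le n$.

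\begin{remark}
Our results are functional inequalities. The set $K$ is defined by an explicit pruning rule, but we do not give a polynomial-time algorithm for it, nor for the measure in Theorem~\ref{thm:convert}. We also do not prove the smoothness bounds that the discretization theorem of~\cite{GV22} requires in addition to LSI.
\end{remark}

\subsection{Approach}

Tails are not the only obstruction to LSI. A neighborhood of a face of $P$ may have exponentially small mass while the density is nearly flat across it. A function supported there has large entropy and small energy in the barrier metric. Such regions must be removed, and we need to show that removing them is enough.

On a convex set of probability $1-\eps$, the log barrier metric is within a constant factor of an exponential metric with $O(m\log(m/\eps))$ terms. For an exponential metric, we observe a sample $X$ through independent Poisson counts $Z_t$ with means $tk_j(X)$. The posterior is then $t$-strongly logconcave relative to $\psi$. Observation schemes of this type underlie the log-Laplace proximal sampler~\cite{GLLST23} and its recent application to the log barrier~\cite{GSTY26}.

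For a function $u$ of unit norm, let $V(t)=\E\big(\E[u(X)\mid Z_t]\big)^2$. Our key estimate is
\[
V(t)\ \ge\ \Big(\frac t{t+\beta}\Big)^{\lambda/\beta},\qquad \lambda=\int Du^TG^{-1}Du\,d\mu .
\]
It is a Poisson analogue of the monotonicity of the Rayleigh quotient under Gaussian convolution, due to Klartag and Putterman~\cite{KP23}. We prove it on the lattice of counts, using a Bochner identity for birth and death chains as in~\cite{BCDP06}. The curvature of the metric never appears.

For small $t$, the counts detect essentially only monomials of low degree. Hence a function of small energy must correlate with such a monomial, which gives Theorem~\ref{thm:higher}. Next we cut off light halfspaces until no monomial of low degree is concentrated on a tiny set, in the spirit of the outlier removal of~\cite{DV04}. After that, a function of small energy cannot be concentrated on a tiny set either. This gives Theorem~\ref{thm:main}.

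For Theorem~\ref{thm:convert} we write the target as a mixture of logconcave measures. Modulating the components separately could destroy the Euclidean LSI that connects them. We therefore prove, for each unmodified component, an LSI with an error term $\int Wu^2$, where $W$ has small mean. Such inequalities can be averaged. A variational argument then removes the error term by one modulation of the mixture.

\section{Preliminaries}

\subsection{Notation}
We write $\N=\{0,1,2,\dots\}$, $\mu(F)=\int F\,d\mu$, and $\mu_\Omega$ for $\mu$ conditioned on $\Omega$. For a probability measure $\mu$ and a metric $g$, put
\[
\cE^g_\mu(u)=\int Du^Tg^{-1}Du\,d\mu,\qquad \Ent_\mu(F)=\mu(F\log F)-\mu(F)\log\mu(F).
\]
The relative entropy is $H_\mu(\rho)=\Ent_\mu(d\rho/d\mu)$. We drop the superscript when the metric is called $g$, and write $\|\nabla u\|^2=Du^Tg^{-1}Du$.

If $\mu$ has a positive continuous density on an open convex set, then $H^1(\mu)$ is the space of weakly differentiable $u\in L^2(\mu)$ of finite energy. No boundary condition is imposed. Smooth functions are dense in $H^1(\mu)$, so the inequalities below extend to this space.

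\subsection{Isoperimetry}\label{sec:iso}

\begin{definition}
A measure $\mu$ satisfies LSI with constant $\alpha$ with respect to $g$ if $\Ent_\mu(u^2)\le\frac2\alpha\cE_\mu(u)$ for all locally Lipschitz $u\in L^2(\mu)$. It has gap at least $b$ if $\Var_\mu(u)\le\cE_\mu(u)/b$ for all such $u$.
\end{definition}

\begin{lemma}\label{lem:gap}
Let $\mu\propto e^{-F}$ be a distribution on an open convex set $\Omega$.
\begin{enumerate}
\item[(i)] If $\psi$ is smooth, $D^2\psi\succ0$, $\beta>0$ and $F-\beta\psi$ is convex, then $\mu$ has gap at least $\beta$ with respect to $D^2\psi$.
\item[(ii)] If $\Omega\subseteq P$ and $F$ is convex, then $\mu$ has gap at least $1/(16m)$ in the log barrier metric.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Brascamp--Lieb inequality~\cite{BL76}. For (ii), Lov\'asz and Vempala~\cite{LV07} show that every measurable partition of $\Omega$ satisfies $\mu(S_3)\ge d_\Omega(S_1,S_2)\mu(S_1)\mu(S_2)$, where $d_\Omega$ is the cross-ratio distance. This distance dominates the Hilbert distance $\log(1+d_\Omega)$, whose length element in direction $v$ is at least $\max_i|a_i^Tv|/s_i\ge\sqrt{v^Tgv/m}$. So the Cheeger constant with respect to $g$ is at least $1/(2\sqrt m)$, and Cheeger's inequality gives the claim.
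\end{proof}

We use two more standard facts from~\cite[Chapter 5]{BGL14}. The first is Rothaus' inequality,
\begin{equation}\label{eq:rothaus}
\Ent_\mu(u^2)\le\Ent_\mu\big((u-\mu(u))^2\big)+2\Var_\mu(u).
\end{equation}
The second is Herbst's bound: under LSI with constant $\alpha$, if $\|\nabla F\|\le1$ then
\begin{equation}\label{eq:herbst}
\mu\big(F\ge\mu(F)+r\big)\le e^{-\alpha r^2/2}\qquad(r\ge0).
\end{equation}

\section{Poisson observations and a monotonicity formula}\label{sec:poisson}

In this section $G=D^2\psi$ is an exponential metric, and $\mu$ is a logconcave distribution on a bounded open convex set. Let $X\sim\mu$. Given $X$, let $Z_t\in\N^N$ have independent Poisson coordinates with means $tk_j(X)$. With $m_t(z)=\mu(k^ze^{-t\psi})$, we have
\[
\Pr(Z_t=z)=\frac{t^{|z|}}{z!}m_t(z),\qquad \mu_{t,z}:=\mathrm{Law}(X\mid Z_t=z)=\frac{k^ze^{-t\psi}}{m_t(z)}\,\mu .
\]
Since $\log k^z$ is affine, Lemma~\ref{lem:gap}(i) shows that $\mu_{t,z}$ has gap at least $t$ with respect to $G$. For $u\in L^2(\mu)$ define
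\begin{equation}\label{eq:V}
V(t)=\E\big[\mu_{t,Z_t}(u)^2\big]=\sum_z\frac{t^{|z|}}{z!}\,\frac{\mu(uk^ze^{-t\psi})^2}{m_t(z)} .
\end{equation}

\begin{lemma}[Monotonicity]\label{lem:key}
Let $A$ be a positive $C^1$ function on $(0,\infty)$ with $A'>0$ and $A(t)/t\to1$ as $t\to\infty$. Suppose that every $\mu_{t,z}$ has gap at least $A(t)/A'(t)$ with respect to $G$. If $u\in H^1(\mu)$ and $\mu(u^2)=1$, then for all $t>0$,
\[
-\log V(t)\ \le\ \cE^G_\mu(u)\int_t^\infty\frac{ds}{sA(s)} .
\]
\end{lemma}

\begin{proof}
For a function $F$ on $\N^N$ write $\Delta_jF(z)=F(z+e_j)-F(z)$ and $\E F=\E F(Z_t)$. Define the following functions of $(t,z)$:
\[
w=\mu_{t,z}(u),\qquad h_j=\Delta_jw,\qquad h_{ij}=\Delta_i\Delta_jw,\qquad r_j=\mu_{t,z}(k_j),\qquad r_{ij}=\mu_{t,z}(k_ik_j).
\]
Note that $r_{ij}(z)=r_j(z)r_i(z+e_j)$. Put
\[
Q=\E\sum_jr_jh_j^2,\qquad S=\E\sum_{i,j}r_{ij}h_{ij}^2,\qquad \Gamma=\E\sum_{i,j}(r_{ij}-r_ir_j)h_ih_j .
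\]
Each $k_j$ is bounded above and away from zero on the domain. Hence these functions and their time derivatives grow at most exponentially in $|z|$, locally uniformly in $t$, and the series below may be differentiated term by term. The Poisson law gives the two identities
\begin{equation}\label{eq:poisson}
\frac d{dt}\E F=\E\Big[\partial_tF+\sum_jr_j\Delta_jF\Big],\qquad \E[z_jF(z)]=t\,\E[r_j(z)F(z+e_j)] .
\end{equation}

\emph{First derivative.} We have $r_jh_j=\Cov_{\mu_{t,z}}(u,k_j)$, and therefore $\partial_tw=-\sum_jr_jh_j$. Since $\Delta_j(w^2)=2wh_j+h_j^2$, the first identity in~\eqref{eq:poisson} gives $V'=Q$.

\emph{Second derivative.} Up to a constant factor, $\E[r_jF]$ is the expectation of $F(Z_t)$ under the prior $k_j\mu$. The posterior of this prior at $z$ is $\mu_{t,z+e_j}$. Hence
\[
\frac d{dt}\E[r_jF]=\E\Big[r_j\partial_tF+\sum_ir_{ij}\Delta_iF\Big].
\]
Applying $\Delta_j$ to the formula for $\partial_tw$ gives
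\begin{equation}\label{eq:product}
-r_j\partial_th_j=r_j\Delta_j\Big(\sum_ir_ih_i\Big)=\sum_i\big[r_{ij}h_{ij}+(r_{ij}-r_ir_j)h_i\big].
\end{equation}
Now take $F=h_j^2$, use $\Delta_i(h_j^2)=2h_jh_{ij}+h_{ij}^2$, and sum over $j$. The terms $r_{ij}h_jh_{ij}$ cancel, and
\begin{equation}\label{eq:Qprime}
Q'=S-2\Gamma .
\end{equation}

\emph{Bochner identity.} Let $\delta(z)=\sum_j\big[z_jh_j(z-e_j)-tr_j(z)h_j(z)\big]$, where the first term is zero if $z_j=0$. The second identity in~\eqref{eq:poisson} gives
\begin{equation}\label{eq:dual}
\E[F\delta]=t\,\E\sum_ir_ih_i\Delta_iF .
\end{equation}
In particular $\E[w\delta]=tQ$. Using~\eqref{eq:product} with $i$ and $j$ exchanged,
\[
r_i\Delta_i\delta=r_ih_i+r_i\sum_jz_jh_{ij}(z-e_j)-t\sum_j\big[r_{ij}h_{ij}+(r_{ij}-r_ir_j)h_j\big].
\]
Also $\E[r_ih_iz_jh_{ij}(z-e_j)]=t\,\E[r_{ij}(h_i+h_{ij})h_{ij}]$ by~\eqref{eq:poisson}. Thus~\eqref{eq:dual} with $F=\delta$ reads
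\[
\E\delta^2=tQ+t^2(S-\Gamma).
\]
Cauchy--Schwarz gives $(tQ)^2\le V\,\E\delta^2$. So wherever $V>0$,
\begin{equation}\label{eq:bochner}
S-\Gamma\ \ge\ \frac{Q^2}V-\frac Qt .
\end{equation}

\emph{The covariance term.} Fix $(t,z)$ and let $F(x)=\sum_jh_j(z)k_j(x)$. For each vector $v$,
\[
(v^TDF)^2=\Big(\sum_jh_jk_j\,y_j^Tv\Big)^2\le\Big(\sum_jk_jh_j^2\Big)\,v^TGv .
\]
Hence $DF^TG^{-1}DF\le\sum_jk_jh_j^2$, and the gap of $\mu_{t,z}$ gives $\Var_{\mu_{t,z}}(F)\le(A'/A)\sum_jr_jh_j^2$. Averaging over $z$, we obtain $\Gamma\le(A'/A)Q$.

\emph{Conclusion.} Combining this with~\eqref{eq:Qprime} and~\eqref{eq:bochner},
\[
\Big(\frac QV\Big)'=\frac{Q'}V-\frac{Q^2}{V^2}\ \ge\ -\Big(\frac1t+\frac{A'}A\Big)\frac QV .
\]
So $\theta(t)=tA(t)V'(t)/V(t)$ is nondecreasing on $\{V>0\}$. Let $\lambda=\cE^G_\mu(u)$. The posteriors have gap at least $t$, so
\[
0\le 1-V(t)=\E\Var_{\mu_{t,Z_t}}(u)\le\lambda/t .
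\]
As $V$ is nondecreasing, $\{V>0\}$ is a half-line. For $t_0$ in it and $t\to\infty$,
\[
\frac{\lambda+o(1)}t\ \ge\ -\log V(t)=\int_t^\infty\frac{\theta(s)}{sA(s)}\,ds\ \ge\ \frac{\theta(t_0)-o(1)}t .
\]
Therefore $\theta\le\lambda$, and the claimed bound holds on $\{V>0\}$. This bound and the continuity of $V$ show that $V$ does not vanish at any positive time.
\end{proof}

\begin{lemma}\label{lem:small}
If $u\in L^2(\mu)$ is orthogonal to all monomials of degree less than $d$, then $V(t)=O(t^d)$ as $t\to0$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, the term of~\eqref{eq:V} indexed by $z$ is at most $t^{|z|}\mu(u^2k^z)/z!$. So the terms with $|z|\ge d$ sum to $O(t^d)$. For $|z|<d$, expand $e^{-t\psi}$ in powers of $t$. The function $k^z\psi^i$ is a combination of monomials of degree $|z|+i$, so $\mu(uk^ze^{-t\psi})=O(t^{d-|z|})$. Each of these finitely many terms is therefore $O(t^{2d-|z|})$.
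\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
Let $\mu(u^2)=1$ and $\lambda=\cE^G_\mu(u)<\infty$. By Lemma~\ref{lem:gap}(i), $\mu_{t,z}$ has gap at least $t+\beta$. Lemma~\ref{lem:key} with $A(t)=t+\beta$ gives $V(t)\ge(t/(t+\beta))^{\lambda/\beta}$. Comparing with Lemma~\ref{lem:small} as $t\to0$, we get $\lambda\ge\beta d$.

Any subspace whose dimension exceeds the number of monomials of degree less than $d$ contains a nonzero function orthogonal to all of them. The eigenvalue bounds follow by the min--max principle.
\end{proof}

\section{Log barrier geometry}\label{sec:barrier}

In this section $\pi$ satisfies the hypotheses of Theorem~\ref{thm:main}, and we put
\[
b=\frac{\beta+1/m}{85}\le1 .
\]

\subsection{Comparison with an exponential metric}

Normalize the slacks as $\sigma_i=s_i/\pi(s_i)$. For $J>0$ define the open convex set
\[
B_J=\{x\in P:\ 2^{-J}<\sigma_i(x)<2^J\text{ for all }i\}.
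\]

\begin{lemma}\label{lem:box}
We have $\pi(P\setminus B_J)\le2m\,2^{-J}$.
\end{lemma}
\begin{proof}
Markov's inequality gives $\pi(\sigma_i\ge2^J)\le2^{-J}$. The function $r\mapsto\pi(\sigma_i>r)$ is logconcave and equals $1$ at $r=0$. It is at least $1/e$ at the mean $r=1$, by Gr\"unbaum's inequality (see~\cite{LV07}). Hence $\pi(\sigma_i\le r)\le1-e^{-r}\le r$ for $0\le r\le1$. A union bound finishes the proof.
\end{proof}

For an integer $J\ge1$, consider the $N=m(2J+1)$ functions
\begin{equation}\label{eq:features}
k_{i,j}=\exp(-2^j\sigma_i),\qquad 1\le i\le m,\quad -J\le j\le J .
\end{equation}
They take values in $(0,1)$ on $P$, and their exponential metric is
\[
G=\sum_i\Big(\sum_{|j|\le J}(2^j\sigma_i)^2e^{-2^j\sigma_i}\Big)\frac{a_ia_i^T}{s_i^2}.
\]
Since $r^2e^{-r}\le\min\{r^2,1.4/r\}$, each inner sum is at most $4/3+2.8<5$. On $B_J$, some $2^j\sigma_i$ lies in $[1,2)$, so each inner sum is at least $1/e$. Thus
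\begin{equation}\label{eq:compare}
\tfrac13\,g\preceq G\preceq5g\qquad\text{on }B_J .
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $\Omega\subseteq B_J$ be nonempty, open and convex, and let $\mu=\pi_\Omega$. Define $V$ by~\eqref{eq:V} with the functions~\eqref{eq:features}. If $u\in H^1(\mu)$ and $\mu(u^2)=1$, then
\[
-\log V(t)\le\frac9b\log\Big(1+\frac bt\Big)\,\cE_\mu(u).
\]
If moreover $u$ is orthogonal to all monomials of degree at most $d$, then $\cE_\mu(u)\ge(d+1)b/9$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gap}, every $\mu_{t,z}$ has gap at least $\max\{\beta,1/(16m)\}\ge5b$ with respect to $g$. By~\eqref{eq:compare}, its gap with respect to $G$ is at least $b$, and we know that it is also at least $t$. Define $A(t)=be^{t/b-1}$ for $t\le b$ and $A(t)=t$ for $t\ge b$. Then $A/A'=\max\{t,b\}$ and $A(t)\ge(t+b)/e$. Lemma~\ref{lem:key} gives
\[
-\log V(t)\le\frac eb\log\Big(1+\frac bt\Big)\cE^G_\mu(u),
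\]
and $\cE^G_\mu\le3\cE_\mu$ by~\eqref{eq:compare}. The last claim follows from Lemma~\ref{lem:small} by letting $t\to0$.
\end{proof}

\subsection{The convex set}

Fix $J=\lceil\log_2(4m/\eps)\rceil$ and $M=8\cdot4^JN/\eps$. Then $\log(MN)\le C\log(m/\eps)$.

\begin{lemma}\label{lem:prune}
There is a convex set $K\subseteq B_J$ with $\pi(K)\ge1-\eps$ such that
\[
\sup_Kk^z\le e\,M^{|z|}\,\pi_K(k^z)\qquad\text{for every }z\in\N^N .
\]
\end{lemma}
\begin{proof}
For $z\ne0$, the function $-\log k^z$ is affine and takes values in $(0,4^J|z|)$ on $B_J$. For each integer $1\le r\le4^J|z|$, let $H_{z,r}=\{-\log k^z<r\}$. The complement of this set is convex.

List the pairs $(z,r)$ in a sequence in which each pair appears infinitely often. Start from $K_0=B_J$. If the $i$th pair is $(z,r)$ and $\pi(K_{i-1}\cap H_{z,r})<M^{-|z|}$, set $K_i=K_{i-1}\setminus H_{z,r}$. Otherwise set $K_i=K_{i-1}$. The set $K=\bigcap_iK_i$ is convex.

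Each pair removes mass at most once, and there are at most $N^d$ indices $z$ of degree $d$. So the total mass removed is at most
\[
\sum_{d\ge1}4^Jd\,(N/M)^d\le4^J\cdot\frac{4N}M=\frac\eps2 .
\]
With Lemma~\ref{lem:box}, this gives $\pi(K)\ge1-\eps$.

Let $x\in K$ and $z\ne0$, and put $r=\lfloor-\log k^z(x)\rfloor+1$. Then $x\in H_{z,r}$, so $H_{z,r}$ was never removed. Hence $\pi(K_i\cap H_{z,r})\ge M^{-|z|}$ for infinitely many $i$, and so $\pi(K\cap H_{z,r})\ge M^{-|z|}$. On $H_{z,r}$ we have $k^z>e^{-r}\ge k^z(x)/e$. This proves the bound for $z\ne0$, and it is trivial for $z=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mu=\pi_K$, regarded as a measure on the interior of $K$. All norms below are taken in $L^p(\mu)$. Put $t=1/(MN)$. Since $k^z\le1$ and $0\le\psi\le N$, Lemma~\ref{lem:prune} gives
\[
\frac{\mu(uk^ze^{-t\psi})^2}{m_t(z)}\le\|u\|_1^2\,\frac{\sup_Kk^z}{e^{-tN}\mu(k^z)}\le e^{1+tN}M^{|z|}\|u\|_1^2 .
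\]
Summing in~\eqref{eq:V}, we get $V(t)\le e^{1+tN+tMN}\|u\|_1^2\le e^3\|u\|_1^2$. Together with Lemma~\ref{lem:barrier} and homogeneity, this shows that every nonzero $u\in H^1(\mu)$ satisfies
\begin{equation}\label{eq:nash}
\|u\|_2^2\log\frac{\|u\|_2^2}{\|u\|_1^2}\le\tau\,\cE_\mu(u)+3\|u\|_2^2,\qquad\text{where }\tau=\frac9b\log(1+bMN).
\end{equation}

We pass from~\eqref{eq:nash} to LSI by the truncation method of~\cite{BCLS95}. Let $\|u\|_2=1$, and for $j\ge0$ let $u_j=\min\{(|u|-2^j)_+,2^j\}$. Then
\[
\sum_j\|u_j\|_2^2\le1,\qquad\sum_j\cE_\mu(u_j)\le\cE_\mu(u),\qquad \mu(|u|\ge2^{j+1})\le4^{-j}\|u_j\|_2^2 .
\]
The set $\{u_j>0\}$ has measure at most $4^{-j}$, so $\|u_j\|_1^2\le4^{-j}\|u_j\|_2^2$. Applying~\eqref{eq:nash} to each nonzero $u_j$ and summing gives
\[
\log4\sum_jj\,\|u_j\|_2^2\le\tau\cE_\mu(u)+3 .
\]
Splitting the domain into $\{|u|<2\}$ and the sets $\{2^{j+1}\le|u|<2^{j+2}\}$, we obtain
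\[
\Ent_\mu(u^2)\le\log4+16\log4\sum_{j\ge0}(j+2)\|u_j\|_2^2\le16\tau\cE_\mu(u)+94 .
\]
Finally, apply this to the normalized function $u-\mu(u)$ and use~\eqref{eq:rothaus}. Since $\mu$ has gap at least $b$ by Lemma~\ref{lem:gap}, every $u\in H^1(\mu)$ satisfies
\[
\Ent_\mu(u^2)\le16\tau\cE_\mu(u)+96\Var_\mu(u)\le\frac{C\log(m/\eps)}b\,\cE_\mu(u).
\]
This proves the theorem.\qed

\section{Euclidean LSI to manifold LSI}

In the first two subsections, $\pi$ is any distribution with a positive continuous density on an open convex set, and $g$ is any smooth metric there. We drop the subscript $\pi$, and norms are taken in $L^2(\pi)$.

\begin{definition}
Let $T>0$, and let $W\ge0$ be integrable. We say that $\pi$ satisfies $\mathrm{LSI}(T,W)$ if
\[
\Ent(u^2)\le T\cE(u)+\pi(Wu^2)\qquad\text{for all }u\in H^1(\pi).
\]
\end{definition}

\subsection{Removing the error term}

The modulation will be an extremal function of a log-Sobolev functional. Such extremals go back to Rothaus~\cite{Rot81}, and LSI for ground state measures is studied by Gross~\cite{Gro24}. What matters here is that only the mean of $W$ enters the conclusion.

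\begin{lemma}\label{lem:ground}
If $\pi$ satisfies $\mathrm{LSI}(T,W)$, there is a distribution $\nu$ with $H_\pi(\nu)\le2\pi(W)$ that satisfies LSI with constant $1/T$.
\end{lemma}
\begin{proof}
Let $\mathcal B(u)=T\cE(u)+\pi(Wu^2)$, and let $\mathcal H=\{u\in H^1(\pi):\mathcal B(u)<\infty\}$. This is a Hilbert space with squared norm $\|u\|^2+\mathcal B(u)$. Consider
\[
\mathcal J(u)=2\mathcal B(u)-\Ent(u^2),\qquad\lambda=\inf\{\mathcal J(u):u\in\mathcal H,\ \|u\|=1\}.
\]
By hypothesis $\mathcal J(u)\ge\mathcal B(u)\ge\Ent(u^2)$. Also $\lambda\le\mathcal J(1)=2\pi(W)$.

\emph{The infimum is attained.} A minimizing sequence $u_i$ is bounded in $\mathcal H$. By Rellich's theorem on compact subsets, we may assume that $u_i\to\chi$ weakly in $\mathcal H$ and almost everywhere. The entropies are bounded, so the $u_i^2$ are uniformly integrable. Hence $v_i=u_i-\chi$ tends to $0$ in $L^2$, and $\|\chi\|=1$. Weak convergence gives
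\[
\mathcal B(u_i)=\mathcal B(\chi)+\mathcal B(v_i)+o(1).
\]
Let $\Phi(s)=s^2\log s^2$, with positive part $\Phi_+$. For all real $a,v$,
\[
\Phi(a+v)-2\Phi_+(v)\le C(1+\Phi_+(a)).
\]
Indeed, the left side is nonpositive if $|v|\ge\max\{2,10|a|\}$, and otherwise $|a+v|\le11|a|+2$. Since $\Phi_+(\chi)$ is integrable, Fatou's lemma gives
\[
\Ent(u_i^2)\le\Ent(\chi^2)+2\pi(\Phi_+(v_i))+o(1).
\]
The negative part of $\Phi(v_i)$ is bounded and tends to $0$ almost everywhere, and $\|v_i\|\to0$. Thus $\pi(\Phi_+(v_i))=\Ent(v_i^2)+o(1)\le\mathcal B(v_i)+o(1)$. It follows that $\mathcal J(u_i)\ge\mathcal J(\chi)-o(1)$, so $\chi$ is a minimizer.

\emph{The modulated measure.} Let $\nu=\chi^2\pi$. Then $H_\pi(\nu)=\Ent(\chi^2)\le\lambda\le2\pi(W)$. Let $v$ be bounded and locally Lipschitz with $\cE_\nu(v)<\infty$, so that $v\chi$ and $v^2\chi$ lie in $\mathcal H$. By homogeneity, $\mathcal J(u)-\lambda\|u\|^2$ is nonnegative on $\mathcal H$, and it vanishes at $\chi$. Differentiating it along $u=(1+sv^2)\chi$ at $s=0$ gives
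\[
2\mathcal B(\chi,v^2\chi)=\nu(v^2\log\chi^2)+\lambda\nu(v^2),
\]
where $\mathcal B(\cdot,\cdot)$ is the bilinear form of $\mathcal B$. Direct expansion gives
\[
\mathcal B(v\chi)=T\cE_\nu(v)+\mathcal B(\chi,v^2\chi),\qquad \Ent(v^2\chi^2)=\Ent_\nu(v^2)+\nu(v^2\log\chi^2).
\]
Combining the three identities,
\[
0\le\mathcal J(v\chi)-\lambda\|v\chi\|^2=2T\cE_\nu(v)-\Ent_\nu(v^2).
\]
Truncation and Fatou's lemma extend this to unbounded $v$.
\end{proof}

\subsection{From eigenvalues to entropy}

The next lemma is a form of the entropic uncertainty principle of Frank and Lieb~\cite{FL12}. The function $U$ is there to make the spectrum discrete.

\begin{lemma}\label{lem:trace}
Let $U\ge0$ be integrable, and let $\lambda_1\le\lambda_2\le\cdots$ be the min--max values of the form $\mathcal Q(u)=\cE(u)+\pi(Uu^2)$ on functions of mean zero. If $\sum_je^{-T\lambda_j}<\infty$, then $\pi$ satisfies $\mathrm{LSI}(T,W)$ for some $W$ with
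\[
\pi(W)\le\sum_{j\ge1}e^{-T\lambda_j}+4T\pi(U).
\]
\end{lemma}
\begin{proof}
Since $\lambda_j\to\infty$, the closed form $\mathcal Q$ has an orthonormal eigenbasis $v_1,v_2,\dots$ of the mean-zero subspace. Add $v_0=1$ and $\lambda_0=0$, and define
\[
\Theta=\sum_{j\ge0}e^{-T\lambda_j}v_j\otimes v_j,\qquad R=\sum_{j\ge0}e^{-T\lambda_j}v_j^2\ \ge1 .
\]
For bounded $F$, the positive operator $e^{F/2}\Theta e^{F/2}$ has trace $\pi(e^FR)$. Hence $\Theta\preceq\pi(e^FR)\,e^{-F}$. The logarithm is operator monotone, so for $\|u\|=1$ with $\mathcal Q(u)<\infty$,
\[
\pi(Fu^2)-\log\pi(e^FR)\le T\sum_j\lambda_j\langle u,v_j\rangle^2=T\mathcal Q(u-\pi(u)).
\]
By the variational formula for entropy, the supremum of the left side over $F$ is $\pi(u^2\log(u^2/R))$. Also $\mathcal Q(u-\pi(u))\le\cE(u)+2\pi(Uu^2)+2\pi(U)$. So $\mathrm{LSI}(T,W)$ holds with
\[
W=\log R+2TU+2T\pi(U).
\]
The bound on $\pi(W)$ follows from $\log R\le R-1$.
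\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Take $U=0$ and $T=\beta^{-1}\log(8N/\eps)$. By Theorem~\ref{thm:higher},
\[
\sum_{j\ge1}e^{-T\lambda_j}\le(1-e^{-\beta T})^{-N}-1\le\eps/2 .
\]
Now apply Lemmas~\ref{lem:trace} and~\ref{lem:ground}.
\end{proof}

\subsection{Counting eigenvalues for the log barrier}

\begin{lemma}\label{lem:potential}
Under the hypotheses of Theorem~\ref{thm:main}, $\pi$ satisfies $\mathrm{LSI}(T,W)$ in the log barrier metric, with $\pi(W)\le\eps$ and $T=C\log(m/\eps)/(\beta+1/m)$.
\end{lemma}
\begin{proof}
We use the notation of Section~\ref{sec:barrier}. Let $J\ge\log_2(4m)$ be an integer to be chosen, and let $U=(\max_i|\log_2\sigma_i|-J)_+$. Integrating the bound of Lemma~\ref{lem:box} gives $\pi(U)\le3m2^{-J}$.

Let $j\ge1$ and $\lambda>0$. Suppose that $\mathcal V$ is a $j$-dimensional space of mean-zero functions on which $\mathcal Q(u)\le\lambda\|u\|^2$. Put $J'=J+\lceil4\lambda\rceil$ and $B=B_{J'}$. Then $\pi(B)\ge1/2$, and $U\ge4\lambda$ outside $B$. So a unit vector $u\in\mathcal V$ satisfies
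\[
\int_{P\setminus B}u^2\,d\pi\le\frac14,\qquad\Big(\int_Bu\,d\pi\Big)^2=\Big(\int_{P\setminus B}u\,d\pi\Big)^2\le\frac18 .
\]
Hence $\int_B(u-a)^2d\pi\ge1/2$ for every constant $a$. It follows that $\mathcal V$ and the constants span a subspace of $L^2(\pi_B)$ of dimension $j+1$, on which $\cE_{\pi_B}(u)\le2\lambda\,\pi_B(u^2)$.

Let $d=\lfloor18\lambda/b\rfloor$ and $N=m(2J'+1)$. By Lemma~\ref{lem:barrier}, no nonzero element of this subspace is orthogonal to all monomials of degree at most $d$. Therefore $j+1\le\binom{N+d}d$. In particular $d\ge1$, so $\lambda\le d$ and $N\le11mJd$. Thus
\[
j+1\le\big(e(1+N/d)\big)^d\le(33mJ)^d .
\]
We have shown that
\[
\lambda_j\ge\frac b{18}\max\Big\{1,\frac{\log(j+1)}{\log(33mJ)}\Big\}.
\]
With $T=\frac{18}b\big(2\log(33mJ)+\log(2/\eps)\big)$, this gives $\sum_{j\ge1}e^{-T\lambda_j}\le\frac\eps2\sum_{j\ge1}(j+1)^{-2}\le\eps/2$. Since $1/b\le85m$, the choice $J=\lceil C\log(m/\eps)\rceil$ makes $4T\pi(U)\le\eps/2$. Lemma~\ref{lem:trace} completes the proof.
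\end{proof}

\subsection{Proof of Theorem~\ref{thm:convert}}

If $L=0$, the theorem follows from Lemmas~\ref{lem:potential} and~\ref{lem:ground} with accuracy $\eps^2/2$. So assume $L>0$, and put $h=1/(2L)$.

Let $X\sim\pi$, and let $Y$ be $X$ plus independent $N(0,hI)$ noise. Partition $\R^n$ into cubes of side $L^{-1/2}$. For each cube $y$, let $q_y(x)=\Pr(Y\in y\mid X=x)$ and $\pi_y\propto q_y\pi$. Given $X=x$ and $Y\in y$, the coordinates of $Y$ are independent, each with variance at most $1/(4L)$. Hence
\[
-D^2\log q_y(x)=\frac1hI-\frac1{h^2}\Cov(Y\mid X=x,\ Y\in y)\ \succeq\ LI .
\]
So each $\pi_y$ satisfies the hypotheses of Theorem~\ref{thm:main}. By Lemma~\ref{lem:potential}, it satisfies $\mathrm{LSI}(T,W_y)$ with
\[
\pi_y(W_y)\le\frac{\eps^2}{2\kappa},\qquad T=\frac{C\log(\kappa m/\eps)}{\beta+1/m}.
\]

Write $\gamma_s=N(0,sI)$. The Euclidean LSI implies, for every distribution $\rho$,
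\begin{equation}\label{eq:sdpi}
H_{\pi*\gamma_h}(\rho*\gamma_h)\le\frac{H_\pi(\rho)}{1+\alpha_0h}.
\end{equation}
This is the forward step in the analysis of the proximal sampler in~\cite{CCSW22}. (The measure $\pi*\gamma_s$ has LSI constant $\alpha_0/(1+\alpha_0s)$, so $H_{\pi*\gamma_s}(\rho*\gamma_s)$ decays at least at this rate.)

Let $u\in H^1(\pi)$ with $\pi(u^2)=1$, and take $\rho=u^2\pi$. The cube containing $Y$ is a function of $Y$. So the chain rule for relative entropy, data processing and~\eqref{eq:sdpi} give
\[
\Ent_\pi(u^2)\le\frac{\Ent_\pi(u^2)}{1+\alpha_0h}+\sum_y\pi(q_y)\Ent_{\pi_y}(u^2).
\]
Since $1+1/(\alpha_0h)=\kappa$ and $\sum_yq_y=1$, we conclude that
\[
\Ent_\pi(u^2)\le\kappa T\cE_\pi(u)+\pi(Wu^2),\qquad W=\kappa\sum_yq_yW_y .
\]
Here $\pi(W)\le\eps^2/2$. Lemma~\ref{lem:ground} gives a distribution $\nu$ with $H_\pi(\nu)\le\eps^2$ and LSI constant $1/(\kappa T)$. By Pinsker's inequality, $\nu$ is an $\eps$-modulation of $\pi$.\qed

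\section{Lower bounds}

We prove the three parts of Theorem~\ref{thm:lower}. In each, $\nu$ is the measure in question and satisfies LSI with constant $\alpha>0$.

\subsection{The rate is optimal}
Describe $P=(0,1)^n$ by listing each constraint $x_i>0$ a total of $w$ times, and each constraint $x_i<1$ once. Then $\|\nabla(\sqrt w\log x_i)\|\le1$. Under $\pi$ the coordinates are independent, with density $(\beta+1)(\beta+2)x(1-x)^\beta$. On $(0,1/2)$ this density lies between $x$ and $6x$.

Let $\delta=\sqrt{8\eps/n}$. Then $\pi(\min_ix_i\le\delta)\ge1-e^{-4\eps}\ge2\eps$, so $\nu(x_i\le\delta)\ge\eps/n$ for some $i$. Also $\nu(x_i\ge1/4)\ge1/2$. Applying~\eqref{eq:herbst} to $\pm\sqrt w\log x_i$ gives
\[
\sqrt w\,\log\frac1{4\delta}\le2\sqrt{\frac{2\log(n/\eps)}\alpha}.
\]
For small $\eps$ we have $\log(1/(4\delta))\ge\frac14\log(n/\eps)$. This proves (a).\qed

\subsection{Fixed modulations}
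Take $\pi\propto\exp(-(x-1/2)^2/\eps)$ on $(0,1)$. Let $u$ equal $1$ on $(0,2\eps]$, vanish outside $S=(0,4\eps)$, and be linear in between. Since $g\ge(m-1)/x^2$, we have $\cE_\nu(u)\le4\nu(S)/(m-1)$.

The density $q$ gives mass at least $\eps$ to $(0,2\eps]$, at most $5\eps$ to $S$, and at least $1/4$ to $[1/4,3/4]$. On $S$, the density $\pi$ varies by a factor of at most $e^4$. Therefore
\[
\nu(S)\le5e^4\nu(u^2),\qquad \nu(S)\le20\eps\exp\Big(4-\frac1{4\eps}+\frac1{16\eps}\Big)\le e^{-1/(8\eps)} .
\]
Jensen's inequality gives $\Ent_\nu(u^2)\ge\nu(u^2)\log(1/\nu(S))$. So LSI forces $\frac1{8\eps}\le\frac2\alpha\cdot\frac{20e^4}{m-1}$, which proves (b).\qed

\subsection{The ball}
Let $s=1-|x|^2$. The metric is $g=\frac2sI+\frac4{s^2}xx^T$, so $g^{-1}\preceq\frac s2I$ and $\|\nabla\log s\|\le1$. Under $\pi$, the variable $s$ has the $\mathrm{Beta}(2,n/2)$ distribution. Hence $(nr)^2/16\le\pi(s\le r)\le(nr)^2/4$ for $r\le1/n$.

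Fix $r=6\sqrt\eps/n$, and let $\nu'=\min\{\nu,\pi\}$, a measure of mass at least $1-\eps$. Then
\[
\nu'(s\le r)\ge\eps,\qquad\nu(s\le2r)\le37\eps .
\]
Let $\zeta=\min\{1,(2-s/r)_+\}$, so that $\|\nabla\zeta\|\le2$. Fix a smooth function $\eta$ with $\eta(t)^2+\eta(-t)^2=1$ and $\eta(t)=0$ for $t\le-1$. With $d=\min\{n,\lfloor\eps^{-1/2}\rfloor\}$, define
\[
u_\omega(x)=\zeta(x)\prod_{i\le d}\eta(\sqrt n\,\omega_ix_i),\qquad\omega\in\{-1,1\}^d .
\]
Then $\sum_\omega u_\omega^2=\zeta^2$. The cross terms in $\sum_\omega\|\nabla u_\omega\|^2$ cancel, so this sum is at most $4+Cdnr\le C'$, and it vanishes for $s>2r$. Thus $\sum_\omega\cE_\nu(u_\omega)\le C\eps$.

Under $\pi$ we may write $x=|x|\,\xi/|\xi|$ with $\xi$ standard Gaussian. If $u_\omega(x)\ne0$, then $|x|\ge1/2$, and so either $|\xi|>2\sqrt n$ or $\omega_i\xi_i\ge-4$ for all $i\le d$. Hence $\nu'(u_\omega\ne0)\le\pi(u_\omega\ne0)\le2e^{-cd}$. The expression
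\[
\Ent_\nu(F)=\inf_{a>0}\int\big(F\log(F/a)-F+a\big)\,d\nu
\]
has a nonnegative integrand, so it can only decrease when $\nu$ is replaced by $\nu'$. By Jensen's inequality,
\[
\sum_\omega\Ent_\nu(u_\omega^2)\ge\sum_\omega\nu'(u_\omega^2)\log\frac{1-\eps}{2e^{-cd}}\ge\eps\,(cd-\log4).
\]
Summing LSI over $\omega$ gives $\alpha\le C/d$ when $d$ is large. This proves (c).\qed

\section{Discussion}

Two problems remain open.
\begin{enumerate}
\item Can a modulation with the guarantee of Theorem~\ref{thm:main} be evaluated in polynomial time? The rule in Lemma~\ref{lem:prune} inspects monomials of every degree. By Theorem~\ref{thm:lower}(b), any such construction must use information about the target.
\item If a logconcave measure on a polytope has gap $\lambda$ in the log barrier metric, does it have an $\eps$-modulation with LSI constant $\lambda/\mathrm{polylog}(m/\eps)$? Lemma~\ref{lem:key} needs a gap for all the posteriors $\mu_{t,z}$, and we do not know how to deduce this from the gap of the measure alone.
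\end{enumerate}

\end{document}
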